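# Exponential Mistake Lower Bounds for Second-Order and Polynomial-Score Algorithms for Multiclass Classification Using Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

On data that are linearly separable with margin $\gamma$, a passive-aggressive learner that sees the true labels makes $O(1/\gamma^2)$ mistakes. A comparable bound is possible in principle under bandit feedback, but the practical algorithms only guarantee about $\sqrt T$ mistakes in $T$ trials. This paper shows that no change to their update rules can close the gap. We consider all learners that draw their label using a bounded number of polynomial scores of bounded degree. This class contains linear learners with any exploration rule based on their scores, second-order upper-confidence methods, Gaussian Thompson sampling, and their versions with a fixed polynomial kernel. Time, memory and the update rule are unrestricted. We prove that, already with three classes, every such learner can be forced to make $\Omega(\sqrt T/(\gamma\log T))$ mistakes for all $\gamma^{-2}\le T\le 2^{c/\gamma}$. Hence its best horizon-free mistake bound is $2^{\Omega(1/\gamma)}$. In this range, exact passive-aggressive updates with uniform exploration are optimal within the class up to a logarithmic factor. With a few more classes, we also show that $\tilde\Theta(1/\gamma^2)$ scores are necessary and sufficient for a polynomial mistake bound. The lower bounds are unconditional and rest on theorems of Borsuk–Ulam type.

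## 1. Introduction

Many online classifiers never see the correct label. A recommender shows one item and observes whether it was accepted. A rejection does not reveal which item would have been accepted. This is the *bandit feedback* setting of Kakade et al. (2008). At trial $t$ the learner receives $\mathbf x^t$, predicts one of $K$ labels $\hat y^t$, and is told only whether $\hat y^t$ equals the true label $y^t$.

Suppose that the data are linearly separable with margin $\gamma$. With full information, the Perceptron and passive-aggressive (PA) algorithms make $O(1/\gamma^2)$ mistakes, however long the sequence is. With bandit feedback, an exhaustive algorithm makes $O(K\log K/\gamma^2)$ mistakes (Daniely and Helbertal, 2013). The bound for the Banditron, in contrast, is $O(\sqrt{KT}/\gamma)$.

Much of the later work seeks better updates. Arora and Manwani (2020) solve a PA problem with all class constraints exactly, aiming to approach the performance of full information learners. Other authors use Newton steps or confidence ellipsoids. Nearly all of these algorithms predict in the same way. They compute a few linear or quadratic functions of $\mathbf x^t$ and turn these scores into a distribution over labels. This raises a basic question: *how few mistakes can such a learner make, if it is given the best possible update rule and the best possible exploration rule?*

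The target classifier is itself described by $K$ linear scores, so these learners can represent it exactly. Nevertheless, we show that they need exponentially many mistakes. The main contributions are as follows.

1. For three or more classes, any fixed degree and any fixed number of scores, we prove a lower bound of $\Omega(\sqrt T/(\gamma\log T))$ mistakes up to horizons exponential in $1/\gamma$ (Theorem 6). This is the main result.
2. When $K-1$ is at least a prime exceeding the degree, we give an explicit bound that allows both the degree and the number of scores to grow polynomially in $1/\gamma$ (Theorem 7). For second-order methods, four classes suffice.
3. We give nearly matching upper bounds based on exact PA updates (Theorem 8). They determine the optimal rate, and in the setting of Theorem 7 with fixed $K$ the necessary number of scores, up to logarithmic factors.

## 2. Related Work

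**Learning Under Full Information**

PA algorithms were introduced by Crammer et al. (2006), and Matsushima et al. (2010) solved the multiclass update exactly. Restricting the form of a learner's hypothesis is known to be costly in other online problems. Angluin (1990) proved such lower bounds through counterexamples that eliminate very few targets. Maass and Turán (1994) proved one for proper learning of intersections of two halfplanes. Hazan et al. (2014) proved one for proper logistic regression. That last barrier disappears once quadratic scores are allowed (Agarwal et al., 2022), whereas ours holds at every fixed degree.

Intersections of two halfspaces have unbounded threshold degree (Minsky and Papert, 1969; Sherstov, 2013). This does not imply our result, since our learners may combine several polynomials in any way and can express the target. We do use Minsky and Papert's divisibility argument as the base case of an induction.

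**Learning Under Bandit Feedback**

The Banditron was followed by Newtron (Hazan and Kale, 2011), the upper-confidence algorithm of Crammer and Gentile (2011), BPA (Zhong and Daucé, 2015), SOBA (Beygelzimer et al., 2017), EPABF (Arora and Manwani, 2020), Gaptron (van der Hoeven, 2020) and FOLKLORE (Agarwal et al., 2022). Inefficient learners with horizon-free bounds are due to Auer and Long (1999), Daniely and Helbertal (2013) and Filmus et al. (2024).

The closest work is that of Beygelzimer et al. (2019). Using a kernel of infinite degree, they obtain a horizon-free bound that is quasipolynomial in $1/\gamma$ for fixed $K$. They also prove a lower bound for algorithms that discard the trials on which they erred. Our lower bounds put no condition on how feedback is used. Like theirs, our adversary punishes a learner for exploring either too much or too little, an idea that goes back to apple tasting (Helmbold et al., 2000). To our knowledge, no superpolynomial lower bound was known for general second-order learners.

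**Topological Tools**

We parametrize step functions as in Hobby and Rice (1965) and in the necklace splitting theorem of Alon (1987). Finding a circle on which a polynomial is constant is the planar case of the polynomial Dvoretzky problem (Milman, 1988). Dol'nikov and Karasev (2011) solved the general case by first obtaining invariance under the automorphisms of a binary tree and then applying an algebraic step. Our three-class construction follows this two-step plan, with the added requirements that the functions have few jumps and take values in prescribed cones. Our use of rapidly growing dimensions resembles Shelah's (1988) proof of the Hales–Jewett theorem.

## 3. Passive-Aggressive Updates and Score-Based Learners

The labels are $0,\dots,K-1$, and $0<\gamma<1$. A sequence of examples in $\mathbb R^d$ is *$\gamma$-separable* if $\|\mathbf x^t\|\le1$ for all $t$ and some matrix $U$ with rows $\mathbf u_j$ and $\|U\|_F\le1$ satisfies
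$$(\mathbf u_{y^t}-\mathbf u_j)\cdot\mathbf x^t\ge\gamma\qquad\text{for all }t\text{ and all }j\ne y^t .$$
We write $M_T$ for the number of mistakes in $T$ trials. The exact PA update is
$$\mathrm{PA}(W,\mathbf x,y)=\arg\min_{W'}\|W'-W\|_F^2\quad\text{s.t.}\quad(\mathbf w'_y-\mathbf w'_j)\cdot\mathbf x\ge1\ \text{ for all }j\ne y .$$

**Definition.** A *$(q,r)$-learner* begins each trial by announcing a polynomial map $P^t:\mathbb R^d\to\mathbb R^r$ of degree at most $q$, and a map $g^t$ from $\mathbb R^r$ to distributions over labels. The adversary then chooses $(\mathbf x^t,y^t)$, and $\hat y^t$ is drawn from $g^t(P^t(\mathbf x^t))$.

The pair $(P^t,g^t)$ may depend in any measurable way on the whole past and on $T$ and $\gamma$. The coefficients of $P^t$ are unbounded, and $g^t$ need not be continuous.

For an algorithm whose only randomness is the draw of the label, the announced pair is determined by the visible history. Our adversary is then the usual adaptive one. Against a deterministic algorithm, the sequence can be fixed in advance.

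## 4. Proposed Approach: Examples That the Scores Cannot Tell Apart

At each trial we construct two examples with exactly the same scores. The *decoy* has label $0$. The *trap* has a nonzero label. Both statements hold for all but an exponentially small fraction of the possible targets, so predicting $0$ on either example teaches the learner almost nothing. To learn, it must try a nonzero label on traps. It must then do so equally often on decoys.

We first build these pairs as functions from $[0,1)$ to the plane. A *planar classifier* with $m+1\ge3$ classes has scores
$$s_0(z)=\theta,\qquad s_j(z)=a_j\cdot z\quad(j=1,\dots,m),$$
where $\theta\in[0,1]$ and $\|a_j\|\le1$. A point $z\in\mathbb R^2$ *has label $j$ with gap $\Delta$* if $s_j(z)\ge s_k(z)+\Delta$ for all $k\neq j$. We always take $0<\Delta\le1$.

A *$(q,r)$-probe* is a map $F=P\circ\Lambda$, where $\Lambda$ is a continuous affine map from $L^2([0,1);\mathbb R^2)$ to a finite-dimensional space, and $P$ is a polynomial map of degree at most $q$ into $\mathbb R^r$. Step functions are taken to be right-continuous.

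**Definition.** An *$(N,\Delta)$-collision* for $F$ is a pair of step functions $\varphi^+,\varphi^-$ from $[0,1)$ to the unit disc, each with at most $N$ jumps, such that:

- $F(\varphi^+)=F(\varphi^-)$;
- every value of $\varphi^+$ has label $0$ with gap $\Delta$;
- every value of $\varphi^-$ has some nonzero label with gap $\Delta$.

### 4.1. Collisions from Regular Polygons

In the first construction, $\varphi^+$ takes values at the vertices of a regular $p$-gon, and $\varphi^-$ is its rotation by $\pi/p$. We choose $\varphi^+$ so that the probe cannot detect rotations.

**Theorem 1.** *Let $p>q\ge1$, with $p$ prime. There is a planar classifier with $p+1$ classes for which every $(q,r)$-probe has a $(2qr,\,p^{-2})$-collision.*

The proof is in Appendix A.

### 4.2. Collisions with Three Classes

Now give the point $z=(X,Y)$ the scores $0,X,Y$, and let
$$C^+=\{X<0,\ Y<0\},\qquad C^-=\{\max(X,Y)>0,\ X\ne Y\}.$$
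Points of $C^+$ have label $0$ and points of $C^-$ have a nonzero label, each with a positive gap. Both sets are invariant under positive scaling.

An *array of depth $h$* is a map $A:\{0,1\}^h\to\mathbb R^2$. We view $\{0,1\}^h$ as the leaves of a complete binary tree, and let $\Gamma_h$ be the automorphism group of that tree. The first lemma shows that any probe can be made blind to these automorphisms. The second shows that a polynomial with this blindness cannot separate the two cones.

**Lemma 2.** *For all $q,h\ge1$ there is an integer $\kappa_0$ with the following property. For every $(q,r)$-probe $F$ there is a step function $\chi:[0,1)\to\{0,1\}^h$ with at most $(2r)^{\kappa_0}$ jumps such that the polynomial map $A\mapsto F(A\circ\chi)$ is $\Gamma_h$-invariant.*

**Lemma 3.** *For every $q\ge1$ there are $h\ge1$ and arrays $A:\{0,1\}^h\to C^+$ and $B:\{0,1\}^h\to C^-$ at which all $\Gamma_h$-invariant polynomials of degree at most $q$ agree.*

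The proofs are in Appendices B and C. Scale the arrays of Lemma 3 by a common factor so that they lie in the unit disc. This preserves their agreement on invariants. Let $\Delta\le1$ be a positive lower bound on the gaps of their finitely many values. The pair $\varphi^+=A\circ\chi$, $\varphi^-=B\circ\chi$ then proves the following.

**Theorem 4.** *For every $q\ge1$ there are an integer $\kappa_0$ and a gap $\Delta>0$ such that, for the three-class classifier above and all $r\ge1$, every $(q,r)$-probe has a $((2r)^{\kappa_0},\Delta)$-collision.*

### 4.3. The Adversary

It remains to encode step functions as examples, so that evaluation at a secret point $\tau$ is a linear function of small norm. We use the Haar expansion. Fix $N,\Delta$ and positive integers $L,H$. A *cell* is a dyadic interval of length $2^{-L}$.

For each dyadic interval $I$ longer than a cell, let $\psi_I$ equal $1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. Put $c_I(\varphi)=|I|^{-1}\int\varphi\psi_I\in\mathbb R^2$. Add one more index with $\psi\equiv1$ and $c(\varphi)=\int\varphi$. There are $2^L$ indices, and
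$$\sum_I c_I(\varphi)\psi_I(\tau)=\text{the average of }\varphi\text{ over the cell containing }\tau. \tag{1}$$

Let $\eta=\Delta/(16NL^2)$ and $n=\lceil3L/\eta^2\rceil$. Choose unit vectors $\mathbf e_I\in\mathbb R^n$ with $|\mathbf e_I\cdot\mathbf e_J|\le\eta$ for $I\ne J$. Random normalized sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Define
$$\Phi(\varphi)=\sum_I c_I(\varphi)\,\mathbf e_I^{\top}\in\mathbb R^{2\times n},\qquad \mathbf f(\tau)=\sum_I\psi_I(\tau)\,\mathbf e_I\in\mathbb R^n .$$
An example consists of one bias coordinate and $H$ blocks of size $2\times n$. To place $\varphi$ in block $b$, set
$$\mathbf x_b(\varphi)=\frac{(1;\,0,\dots,0,\Phi(\varphi),0,\dots,0)}{\sqrt{4NL}} .$$
This is a continuous affine function of $\varphi$.

> **Algorithm 1: Decoy-and-Trap Adversary**
>
> **Input:** $\varepsilon\in(0,1/2]$.
> **Initialize:** draw $\tau_1,\dots,\tau_H$ independently and uniformly from $[0,1)$, and set $b=1$.
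>
> **For** $t=1,\dots,T$:
> 1. Find a collision $(\varphi^+,\varphi^-)$ for the probe $\varphi\mapsto P^t(\mathbf x_b(\varphi))$. Let $\pi^t$ be the label distribution that the learner assigns to both examples.
> 2. If $\pi^t(0)\le1-\varepsilon$, set $\varphi=\varphi^+$ (a decoy). Otherwise set $\varphi=\varphi^-$ (a trap).
> 3. If $\varphi$ has a jump in the interior of the cell containing $\tau_b$, **abort**.
> 4. Present $\mathbf x_b(\varphi)$. Its true label is the label of the point $\varphi(\tau_b)$.
> 5. If this was a trap and $\hat y^t\ne0$, increase $b$ by one. If $b>H$, **stop**.
>
> After an abort or a stop, fill the remaining trials with $\mathbf x_1(\varphi_0)$, labelled $0$. Here $\varphi_0$ is a constant function whose value lies in the unit disc and has label $0$ with gap $\Delta$.

The collisions come from compact zero sets of maps that depend continuously on the coefficients of $P^t$. They can therefore be selected measurably.

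## 5. Mistake Bound Analysis

We say that a learner *can be forced to make $M$ mistakes* if there are a matrix $U$ and an adversary, always producing a sequence that $U$ separates with margin $\gamma$, for which $\mathbb E[M_T]\ge M$. Throughout Theorems 5–7, $d$ is any integer with $d\ge\gamma^{-5}$.

**Theorem 5 (Mistakes from Collisions).** *Suppose that, for a planar classifier with $m+1\le K$ classes, every $(q,r)$-probe has an $(N,\Delta)$-collision, where $N\ge1$. Let $L=\lceil\log_2(4NT)\rceil$, and assume that*
$$\xi=\frac{\Delta}{16\,\gamma L\sqrt{mN}}\ge1 .$$
*Then every $(q,r)$-learner can be forced to make $\frac18\min\{T,\xi\sqrt T\}$ mistakes.*

The proof is in Appendix D. Combine it with Theorem 4, and use $L\le(4+\log_2N)\log_2T$ for $T\ge2$. This gives our main result.

**Theorem 6 (Mistake Lower Bound for Three Classes).** *For every $q\ge1$ there is a constant $\kappa$ such that the following holds. Let $K\ge3$, $r\ge1$ and $T\ge2$, and assume that*
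$$\xi=\frac1{(2r)^{\kappa}\,\gamma\log_2T}\ge1 .$$
*Then every $(q,r)$-learner can be forced to make $\frac18\min\{T,\xi\sqrt T\}$ mistakes.*

*In particular, for fixed $q$ and $r$ there is $c>0$ such that $\Omega(\sqrt T/(\gamma\log T))$ mistakes can be forced whenever $\gamma^{-2}\le T\le2^{c/\gamma}$. Every horizon-free mistake bound of a $(q,r)$-learner is $2^{\Omega(1/\gamma)}$.*

The constant $\kappa$ grows very fast with $q$. Using Theorem 1 in place of Theorem 4, with $m=p$ and $N\le2pr$, gives explicit constants.

**Theorem 7 (Mistake Lower Bound for More Classes).** *Let $p$ be a prime with $q<p<K$, and assume that*
$$\xi=\frac1{23\,p^3\sqrt r\,\gamma\log_2(16prT)}\ge1 .$$
*Then every $(q,r)$-learner can be forced to make $\frac18\min\{T,\xi\sqrt T\}$ mistakes.*

For fixed $p$, this rules out a horizon-free bound polynomial in $1/\gamma$ whenever $r=o(\gamma^{-2}/\log^2(1/\gamma))$. The degree may also grow. For example, $p\asymp\gamma^{-1/4}$, $q=p-1$ and $r=K=p+1$ give $2^{\Omega(\gamma^{-1/8})}$ mistakes.

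**Theorem 8 (Mistake Bounds with Exact PA Updates).** *On $\gamma$-separable sequences in any dimension:*

*(a) a $(1,K)$-learner using exact PA updates and uniform exploration has $\mathbb E[M_T]\le6\sqrt{KT}/\gamma$;*

*(b) a $(1,\lceil256/\gamma^2\rceil)$-learner has $\mathbb E[M_T]\le64K\ln(2K)/\gamma^2$ for all $T$.*

The proof is in Appendix E. Part (a) recovers the Banditron's rate. Together with Theorem 6, it shows that for fixed $K$, $q$ and $r\ge K$, this simple learner is optimal among $(q,r)$-learners up to a factor $O(\log T)$, throughout $\gamma^{-2}\le T\le2^{c/\gamma}$.

Part (b) uses the expert-splitting scheme of Auer and Long (1999) and is not efficient. Its purpose is to bound the number of scores. In the setting of Theorem 7 with fixed $K$, the number of scores needed for a polynomial horizon-free bound is therefore $\tilde\Theta(1/\gamma^2)$, and linear scores already attain it.

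## 6. Consequences for Existing Algorithms

Table 1 lists some of the algorithms to which the lower bounds apply. The bounds remain valid if the update rule of any of them is replaced by an arbitrary one.

**Table 1: Score-based learners**

| Algorithm | What the prediction depends on | $(q,r)$ |
|---|---|---|
| Banditron, BPA, EPABF, EPABF-I, EPABF-II, Newtron, SOBA, Gaptron | $W\mathbf x$ | $(1,K)$ |
| Crammer and Gentile (2011) | $\mathbf w_j\cdot\mathbf x$ and $\mathbf x^\top A_j^{-1}\mathbf x$ for each class | $(2,2K)$ |
| Thompson sampling with a fresh Gaussian $W$ of any covariance | mean and covariance of $W\mathbf x$ | $(2,K(K+3)/2)$ |
| Bandit version of FOLKLORE | linear and quadratic forms in $\mathbf x$ | $(2,O(K^2))$ |
| Any of these with a polynomial kernel of degree $k$ | the same quantities in feature space | $(2k,O(K^2))$ |

The bounds do not cover the infinite-degree kernel of Beygelzimer et al. (2019). A learner that keeps secret randomness across trials is covered when the law of its prediction, given the visible history, has the $(q,r)$ form. We make no claim about other such learners, or about i.i.d. data.

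## 7. Conclusion

We showed that learners predicting from a bounded number of bounded-degree scores need exponentially many mistakes under bandit feedback, even with three separable classes. Up to exponentially long horizons, neither exact optimization nor second-order information improves on uniform exploration by more than a logarithmic factor in the worst case. A polynomial horizon-free bound requires a richer way of choosing labels.

Two questions remain. We do not know whether $1/\gamma$ is the right exponent. We also do not know how fast the degree must grow with $1/\gamma$ when there are three classes.

## References

N. Agarwal, S. Kale, and J. Zimmert. Efficient methods for online multiclass logistic regression. *ALT*, 2022.

N. Alon. Splitting necklaces. *Advances in Mathematics*, 63, 1987.

D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5, 1990.

M. Arora and N. Manwani. Exact passive-aggressive algorithms for multiclass classification using bandit feedbacks. *ACML*, 2020.

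P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36, 1999.

A. Beygelzimer, F. Orabona, and C. Zhang. Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret. *ICML*, 2017.

A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. *ICML*, 2019.

K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *JMLR*, 7, 2006.

K. Crammer and C. Gentile. Multiclass classification with bandit feedback using adaptive regularization. *ICML*, 2011.

A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. *COLT*, 2013.

A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemporary Mathematics*, 19, 1983.

V. L. Dol'nikov and R. N. Karasev. Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. *Geometric and Functional Analysis*, 21, 2011.

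E. Fadell and S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory and Dynamical Systems*, 8, 1988.

Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. *NeurIPS*, 2024.

E. Hazan and S. Kale. Newtron: An efficient bandit algorithm for online multiclass prediction. *NIPS*, 2011.

E. Hazan, T. Koren, and K. Y. Levy. Logistic regression: Tight bounds for stochastic and online optimization. *COLT*, 2014.

D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161, 2000.

C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proceedings of the AMS*, 16, 1965.

S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Efficient bandit algorithms for online multiclass prediction. *ICML*, 2008.

W. Maass and G. Turán. Algorithms and lower bounds for on-line learning of geometrical concepts. *Machine Learning*, 14, 1994.

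J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

S. Matsushima, N. Shimizu, K. Yoshida, T. Ninomiya, and H. Nakagawa. Exact passive-aggressive algorithm for multiclass classification using support class. *SDM*, 2010.

V. D. Milman. A few observations on the connections between local theory and some other fields. *Geometric Aspects of Functional Analysis*, Springer, 1988.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

S. Shelah. Primitive recursive bounds for van der Waerden numbers. *Journal of the AMS*, 1, 1988.

A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42, 2013.

D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. *NeurIPS*, 2020.

H. Zhong and E. Daucé. Passive-aggressive bounds in bandit feedback classification. *ECML PKDD Doctoral Consortium*, 2015.

## Supplementary Material

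We use two published results from topology.

**Fact I** (Dold, 1983; see Matoušek, 2003, Section 6.2). *Let $\mathbb Z_p$ act diagonally on the join of $N+1$ copies of the discrete set $\mathbb Z_p$. There is no continuous equivariant map from this join to a sphere $S^{N-1}$ on which $\mathbb Z_p$ acts freely by orthogonal maps.*

**Fact II** (Fadell and Husseini, 1988). *Let $V$ be a finite set, and let $\sigma\in\{\pm1\}^V$ act on $\prod_{v\in V}S^{n_v}$ by $(\sigma c)_v=\sigma_vc_v$. Let $f_1,\dots,f_k$ be continuous real functions on this product such that $f_i(\sigma c)=\big(\prod_{v\in S_i}\sigma_v\big)f_i(c)$, where $S_i\subseteq V$. Suppose that the polynomial $\prod_{i}\sum_{v\in S_i}t_v$ over $\mathbb F_2$ contains a monomial in which each $t_v$ has exponent at most $n_v$. Then the $f_i$ have a common zero.*

In Fact II, the $f_i$ form a section of a sum of line bundles over $\prod_v\mathbb{RP}^{n_v}$. The hypothesis says that the top Stiefel–Whitney class of this bundle is nonzero.

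### A. Proof of Theorem 1

Identify $\mathbb R^2$ with $\mathbb C$, and put $\omega=e^{i\pi/p}$ and $\zeta=\omega^2$. Define
$$a_j=\omega\zeta^j\quad(j=1,\dots,p),\qquad\theta=\cos^2\frac{\pi}{2p},\qquad\Delta=\sin^2\frac{\pi}{2p}\ge p^{-2}.$$
At a point $\zeta^k$, every nonzero class has score at most $\cos(\pi/p)=\theta-\Delta$. So $\zeta^k$ has label $0$ with gap $\Delta$. At the point $a_k$, class $k$ has score $1=\theta+\Delta$, and the other nonzero classes have scores at most $\cos(2\pi/p)\le\theta$. So $a_k$ has label $k$ with gap $\Delta$.

Let $N=2qr$. A point $c$ of the join of $N+1$ copies of $\mathbb Z_p$ consists of weights $\lambda_0,\dots,\lambda_N\ge0$ summing to one, together with an element $k_l\in\mathbb Z_p$ for each positive weight $\lambda_l$. Cut $[0,1)$ into consecutive intervals of these lengths, and let $\varphi_c=\zeta^{k_l}$ on interval $l$. The map $c\mapsto\varphi_c$ is continuous into $L^2$. The generator of $\mathbb Z_p$ multiplies $\varphi_c$ by $\zeta$.

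For a probe $F$, the value $F(e^{i\alpha}\varphi)$ is a polynomial of degree at most $q$ in $(\cos\alpha,\sin\alpha)$. Hence
$$F(e^{i\alpha}\varphi)=\sum_{k=-q}^qF_k(\varphi)e^{ik\alpha}.$$
The coefficients $F_k(\varphi)\in\mathbb C^r$ are continuous in $\varphi$. They satisfy $F_{-k}=\overline{F_k}$ and $F_k(\zeta\varphi)=\zeta^kF_k(\varphi)$.

Thus $c\mapsto(F_1(\varphi_c),\dots,F_q(\varphi_c))$ is an equivariant map into $\mathbb C^{qr}=\mathbb R^N$. Because $p$ is prime and $q<p$, the action on the unit sphere of this space is free. If the map had no zero, normalizing it would contradict Fact I.

At a zero $c$, the value $F(e^{i\alpha}\varphi_c)$ does not depend on $\alpha$. So $\varphi^+=\varphi_c$ and $\varphi^-=\omega\varphi_c$ form the required collision. ∎

### B. Proof of Lemma 2

**Configurations.** We build an auxiliary rooted tree of depth $h$ in which each node at level $\ell<h$ has $n_\ell+1$ children. The integers $n_\ell\ge1$ are chosen below. Let $m_\ell=\prod_{k<\ell}(n_k+1)$ be the number of nodes at level $\ell$, and let $V$ be the set of internal nodes.

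A *configuration* $c$ assigns a point $c_v\in S^{n_\ell}$ to each internal node $v$ at level $\ell$. Give the root the interval $[0,1)$. Divide the interval of $v$ among its children, in order, in the proportions $c_{v,0}^2,\dots,c_{v,n_\ell}^2$. Give child $i$ the bit $0$ if $c_{v,i}\ge0$, and the bit $1$ otherwise. On the interval of each leaf, let $\chi_c$ be the string of $h$ bits along the path to that leaf. This step function has fewer than $m_h$ jumps.

The endpoints of the intervals vary continuously with $c$, and the string of a leaf whose interval has positive length is locally constant. Therefore $c\mapsto A\circ\chi_c$ is continuous into $L^2$ for each array $A$.

Put $Q_c(A)=F(A\circ\chi_c)$. Then $Q_c$ lies in the space of polynomial maps of degree at most $q$ from arrays to $\mathbb R^r$. This space has dimension $rD$, where $D=\binom{2^{h+1}+q}{q}$. The map $c\mapsto Q_c$ is continuous.

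**Fourier expansion.** For $S\subseteq V$ and uniformly random $\sigma\in\{\pm1\}^V$, define
$$Q_c^S=\mathbb E_\sigma\Big[\Big(\prod_{v\in S}\sigma_v\Big)Q_{\sigma c}\Big].$$
Then $Q_c=\sum_SQ_c^S$ and $Q^S_{\sigma c}=\big(\prod_{v\in S}\sigma_v\big)Q_c^S$.

The signs $\sigma$ do not move the intervals. For fixed intervals, $F$ is a polynomial of degree at most $q$ in the values placed on the leaves, so each of its monomials involves at most $q$ leaves. The string of a leaf depends only on the signs at its $h$ ancestors. Hence $Q_c^S=0$ whenever $|S|>qh$.

**Choice of dimensions.** Let $\mathcal S_\ell$ be the family of nonempty sets $S\subseteq V$ with $|S|\le qh$ whose deepest node is at level $\ell$. This family depends only on $n_0,\dots,n_{\ell-1}$. We can therefore define recursively
$$n_\ell=rD\,|\mathcal S_\ell| .$$
There are at most $2m_\ell$ nodes at levels up to $\ell$, so $|\mathcal S_\ell|\le(2m_\ell)^{qh}$. It follows that $m_{\ell+1}\le rD(2m_\ell)^{qh+1}$. Since $m_0=1$, we get $m_h\le(2r)^{\kappa_0}$, with $\kappa_0$ depending only on $q$ and $h$.

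**A common zero.** Apply Fact II to the $rD$ coordinates of $Q_c^S$, for all $S\in\bigcup_\ell\mathcal S_\ell$. The relevant polynomial is
$$\prod_{\ell<h}\ \prod_{S\in\mathcal S_\ell}\Big(\sum_{v\in S}t_v\Big)^{rD}.$$
Order the variables so that deeper nodes are larger. The lexicographically leading monomial of the product is the product of the largest variables of its linear factors. For $S\in\mathcal S_\ell$, the largest variable is at level $\ell$. A variable at level $\ell$ thus has exponent at most $rD|\mathcal S_\ell|=n_\ell$ in the leading monomial.

Fact II now gives a configuration $c$ with $Q_c^S=0$ for every nonempty $S$. For this $c$,
$$F(A\circ\chi_c)=\mathbb E_\sigma F(A\circ\chi_{\sigma c})\qquad\text{for all }A. \tag{2}$$

**Invariance.** The group $\Gamma_h$ is generated by the maps $\rho_w$, for $w\in\{0,1\}^\ell$ and $\ell<h$, that flip bit $\ell+1$ of every string with prefix $w$.

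Fix $w$. Given $\sigma$, obtain $\sigma'$ by reversing the signs at those level-$\ell$ nodes whose path spells $w$ in the configuration $\sigma c$. Then $\chi_{\sigma'c}=\rho_w\circ\chi_{\sigma c}$. The set of reversed nodes depends only on the signs at levels less than $\ell$, and those signs are unchanged. So $\sigma\mapsto\sigma'$ is an involution, and it preserves the uniform distribution.

The right side of (2) is therefore unchanged when $A$ is replaced by $A\circ\rho_w$. Taking $\chi=\chi_c$ proves the lemma. ∎

### C. Proof of Lemma 3

For arrays of depth $h$, write $A\equiv_jB$ if all $\Gamma_h$-invariant polynomials of degree at most $j$ agree at $A$ and $B$. A *balanced list* is a nonempty list $(A_i,B_i)_{i=1}^n$ of pairs of arrays of a common depth such that each $A_i$ takes values in $C^+$, each $B_i$ takes values in $C^-$, and
$$\sum_if(A_i)=\sum_if(B_i)\qquad\text{for every polynomial }f\text{ of degree at most }q .$$
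We prove, by induction on $j=0,\dots,q$, that there is a balanced list with $A_i\equiv_jB_i$ for every $i$. Any pair in the final list proves the lemma.

**Base case.** We first show that no nonzero polynomial $f(X,Y)$ is nonnegative on $C^+$ and nonpositive on $C^-$. Write $f=X^kf_1$, where $f_1(0,Y)$ is not identically zero. Choose $y_1<0<y_2$ with $f_1(0,y_1)\ne0$ and $f_1(0,y_2)\ne0$. Crossing the line $X=0$ at height $y_1$ takes us from $C^+$ to $C^-$, so $k$ is odd. Crossing it at height $y_2$ keeps us in $C^-$, so $k$ is even. This is a contradiction. By continuity, the same conclusion holds if the signs are imposed only at rational points.

Let $\mathbf m(z)$ be the vector of all monomials in $z$ of degree at most $q$. Consider the convex cone generated by $\mathbf m(z)$ for rational $z\in C^+$ and by $-\mathbf m(z')$ for rational $z'\in C^-$. It lies in no closed halfspace through the origin, so it is the whole space.

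In particular, the negative of one generator is a finite nonnegative combination of generators. The coefficients can be taken rational, because the generators are rational. Clearing denominators gives two multisets, in $C^+$ and $C^-$ and not both empty, with equal sums of $\mathbf m$. The constant monomial shows that they have the same size. Pairing them gives a balanced list of depth $0$. The relation $\equiv_0$ always holds.

**Making the length a power of two.** Consider the multisets of positive numbers
$$R=\Big\{1-\cos\frac{2l\pi}{q+1}:1\le l\le q\Big\},\qquad R'=\Big\{1-\cos\frac{(2l+1)\pi}{q+1}:0\le l\le q\Big\}.$$
For $1\le k\le q$, the function $(1-\cos\alpha)^k$ is a trigonometric polynomial of degree less than $q+1$. Its sum over $q+1$ equally spaced angles therefore does not depend on their offset. The term $l=0$ omitted from $R$ is zero. So $R$ and $R'$ have the same $k$-th power sum.

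Repeat the given list $t$ times. Replace each pair $(A_i,B_i)$ by the pairs $(\lambda A_i,\lambda B_i)$, where $\lambda$ ranges over either $R$ or $R'$. This choice may differ from pair to pair. For a homogeneous $f$ of degree $k\in\{1,\dots,q\}$, the replacement multiplies both sides of the balance equation by the common $k$-th power sum. For constant $f$ the equation is trivial. So the new list is balanced. Scaling also preserves the two cones and the relation $\equiv_j$.

The new length can be any integer in $[qnt,(q+1)nt]$. As $t$ varies, these intervals cover all large integers. We may thus assume that the length is $n=2^s$, with $s\ge1$.

**Inductive step.** Let $j<q$, and let the current list have depth $h$. For each permutation $\rho$ of $\{1,\dots,n\}$, let $A^\rho$ be the array of depth $s+h$ whose $n$ subtrees at level $s$ are $A_{\rho(1)},\dots,A_{\rho(n)}$. Define $B^\rho$ in the same way. The new list consists of all the pairs $(A^\rho,B^\rho)$.

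*The new list is balanced.* A monomial in an array of depth $s+h$ is a product of nonconstant monomials $\mu_1,\dots,\mu_k$ in distinct subtrees. Its sum over all the $A^\rho$ is
$$(n-k)!\sum_{i_1,\dots,i_k\text{ distinct}}\mu_1(A_{i_1})\cdots\mu_k(A_{i_k}).$$
By inclusion–exclusion, this is a polynomial in the sums $\sum_i\prod_{l\in J}\mu_l(A_i)$, for $J\subseteq\{1,\dots,k\}$. If the total degree is at most $q$, each of these sums is unchanged when the $A_i$ are replaced by the $B_i$.

*Each new pair satisfies $A^\rho\equiv_{j+1}B^\rho$.* Invariant polynomials of degree at most $j+1$ are spanned by the group averages of monomials of degree at most $j+1$. To average over $\Gamma_{s+h}$, first average over an independent copy of $\Gamma_h$ in each subtree. Then average over $\Gamma_s$, which permutes the subtrees transitively.

The first step turns $\mu_1\cdots\mu_k$ into $\bar\mu_1\cdots\bar\mu_k$, where each $\bar\mu_l$ is $\Gamma_h$-invariant and has degree at most $\deg\mu_l$. The case $k=0$ is trivial, and there are two others.

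- If $k\ge2$, each factor has degree at most $j$. By the induction hypothesis, every term of the average over $\Gamma_s$ agrees at $A^\rho$ and $B^\rho$, factor by factor.
- If $k=1$, the average at $A^\rho$ is $\frac1n\sum_i\bar\mu_1(A_i)$. This equals $\frac1n\sum_i\bar\mu_1(B_i)$ by balance, since $j+1\le q$.

This completes the induction. ∎

### D. Proof of Theorem 5

Run Algorithm 1 with $H=\lfloor2\xi^2\rfloor\ge\xi^2$ and $\varepsilon=\min\{1/2,\sqrt{H/T}\}$.

**Dimension.** We have $n\le1024N^2L^5/\Delta^2$ and $H\le\Delta^2/(128mNL^2\gamma^2)$. Since $m\ge2$, the examples use $1+2nH\le9NL^3/\gamma^2$ coordinates. The assumption $\xi\ge1$ gives $NL^2\le1/(512\gamma^2)$. As $NL^3\le(NL^2)^{3/2}$, the number of coordinates is at most $\gamma^{-5}$. Any further coordinates are set to zero.

**Margin.** Let $\varphi$ take values in the unit disc and have at most $N$ jumps. Each coefficient $c_I(\varphi)$ has norm at most $1$. Apart from the constant index, it vanishes unless $I$ has a jump in its interior. So at most $1+NL\le2NL$ coefficients are nonzero. For each $\tau$, exactly $L+1\le2L$ of the values $\psi_I(\tau)$ are nonzero.

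The near-orthogonality of the $\mathbf e_I$ gives
$$\|\Phi(\varphi)\|_F^2\le2NL(1+2NL\eta)\le3NL,\qquad\|\mathbf f(\tau)\|^2\le2L(1+2L\eta)\le3L .$$
In particular, $\|\mathbf x_b(\varphi)\|\le1$. If $\varphi$ is constant on the cell containing $\tau$, then (1) gives
$$\|\Phi(\varphi)\mathbf f(\tau)-\varphi(\tau)\|\le4NL^2\eta=\Delta/4. \tag{3}$$

Define a matrix $\tilde U$ with rows
$$\tilde{\mathbf u}_0=(1+\theta;\,0,\dots,0),\qquad\tilde{\mathbf u}_j=\big(1;\,a_j\mathbf f(\tau_1)^\top,\dots,a_j\mathbf f(\tau_H)^\top\big)\quad(1\le j\le m),$$
and $\tilde{\mathbf u}_j=0$ for $j>m$. Then $\|\tilde U\|_F^2\le4+m(1+3HL)\le8mHL$.

Consider any presented example, multiplied by $\sqrt{4NL}$. By (3), each class $j\le m$ has a score within $\Delta/4$ of $1+s_j(\varphi(\tau_b))$. So the true label beats the other classes $j\le m$ by at least $\Delta/2$. Its score is at least that of class $0$, which is at least $1$. It therefore also beats the classes $j>m$ by at least $\Delta/2$. Thus $U=\tilde U/\sqrt{8mHL}$ has $\|U\|_F\le1$ and separates the sequence with margin at least
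$$\frac{\Delta}{\sqrt{128\,mNHL^2}}\ge\gamma .$$

**Probability of an abort.** Consider a modified run in which step 3 is omitted. It agrees with the real run until the first abort.

While block $b$ is in use, the feedback does not depend on $\tau_b$, except in the trial that ends the block. Indeed, a decoy always has label $0$, and the prediction $0$ on a trap is always wrong. Hence the event that trial $t$ uses block $b$, and the function $\varphi$ chosen on that event, are determined by $\tau_1,\dots,\tau_{b-1}$ and the learner's randomness. They are independent of $\tau_b$.

At most $N$ cells have a jump of $\varphi$ in their interior. Summing over $b$, the condition in step 3 holds at trial $t$ with probability at most $N2^{-L}$. The real run therefore aborts with probability at most $TN2^{-L}\le1/4$.

**Counting mistakes.** Let $T_+$ and $T_-$ be the numbers of decoys and traps presented in step 4. Let $Z$ be the number of traps on which $\hat y^t\ne0$. On a decoy, the learner errs with conditional probability at least $\varepsilon$. On a trap, it predicts $0$, and hence errs, with conditional probability at least $1-\varepsilon$. Therefore
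$$\mathbb E[M_T]\ge\varepsilon\,\mathbb E[T_+]+(1-\varepsilon)\,\mathbb E[T_-],\qquad\mathbb E[Z]\le\varepsilon\,\mathbb E[T_-].$$

Unless the run aborts, either $Z=H$ or $T_++T_-=T$. So at least one of the following holds.

- $\Pr(Z=H)\ge1/2$. Then $\mathbb E[T_-]\ge H/(2\varepsilon)$, and so $\mathbb E[M_T]\ge H/(4\varepsilon)$.
- $\Pr(T_++T_-=T)\ge1/4$. Then $\mathbb E[M_T]\ge\varepsilon T/4$.

If $H\le T/4$, both bounds equal $\sqrt{HT}/4$. Otherwise $\varepsilon=1/2$, and both are at least $T/8$. Hence $\mathbb E[M_T]\ge\frac18\min\{T,\xi\sqrt T\}$.

Some fixed choice of $\tau_1,\dots,\tau_H$ achieves at least this average, and that choice fixes $U$. ∎

### E. Proof of Theorem 8

Let $U^*=U/\gamma$. For an example $(\mathbf x,y)$ of the sequence, $W'=\mathrm{PA}(W,\mathbf x,y)$ is the projection of $W$ onto a convex set containing $U^*$. Hence
$$\|W'-U^*\|_F^2\le\|W-U^*\|_F^2-\|W'-W\|_F^2 .$$
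Call the update *large* if $\mathbf w_j\cdot\mathbf x\ge\mathbf w_y\cdot\mathbf x-1/2$ for some $j\ne y$. In that case, a linear functional of norm at most $\sqrt2$ changes by at least $1/2$, so $\|W'-W\|_F^2\ge1/8$. A chain of correctly labelled updates starting from $0$ thus contains at most $8/\gamma^2$ large updates, and it satisfies $\|W\|_F\le2/\gamma$ throughout.

**(a)** Start from $W=0$. With probability $\beta$, predict a uniformly random label. Otherwise, predict a label of highest score. Apply the PA update whenever the prediction is confirmed.

In a trial where the chosen highest-scoring label is wrong, a large update occurs with probability $\beta/K$. The expected number of such trials is therefore at most $8K/(\beta\gamma^2)$. This gives
$$\mathbb E[M_T]\le\beta T+\frac{8K}{\beta\gamma^2}.$$
Take $\beta=\sqrt{8K/T}/\gamma$. If this exceeds $1$, the claim already follows from $M_T\le T$.

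**(b)** Keep a weighted pool of matrices, initially the zero matrix with weight $1$. Shares and averages below refer to the normalized weights. Let $r=\lceil256/\gamma^2\rceil$. Let $\Pi$ be the projection onto the top $r$ eigenvectors of the average of $W^\top W$, or the identity if $d\le r$.

Each $W$ votes for a largest coordinate of $W\Pi\mathbf x$, with ties broken by a fixed rule. If some label receives a share of at least $1/4$, predict the first such label. Otherwise, predict uniformly at random. This rule depends only on $\Pi\mathbf x$, so it uses $r$ linear scores.

After a mistake with label $\hat y$, call $W$ *refuted* if $\mathbf w_{\hat y}\cdot\mathbf x\ge\max_j\mathbf w_j\cdot\mathbf x-1/2$. Replace each refuted $W$ by the $K-1$ matrices $\mathrm{PA}(W,\mathbf x,j)$, $j\ne\hat y$, each with $1/(2K)$ times its weight. Discard all matrices of Frobenius norm greater than $2/\gamma$.

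The chain that always uses the true label is never discarded, and all of its updates are large. So the total weight is always at least $(2K)^{-8/\gamma^2}$.

The average of $W^\top W$ has trace at most $4/\gamma^2$. Hence the average of $\|W(I-\Pi)\mathbf x\|^2$ is at most $4/(\gamma^2r)\le1/64$. By Markov's inequality, this quantity is at most $1/8$ outside a share of at most $1/8$. For a matrix satisfying this bound, the projection changes each difference of scores by at most $1/2$. Such a matrix is refuted whenever it voted for a mistaken prediction.

If the predicted label has a share of at least $1/4$, a mistake refutes a share of at least $1/8$. If the prediction is uniform, then wrong labels hold a share of more than $3/4$, and the expected refuted share is at least $5/(8K)$. In both cases, the expected refuted share is at least $1/(4K)$ times the probability of a mistake.

Refuted matrices lose at least half of their weight. The expected logarithm of the final total weight is therefore at most $-\mathbb E[M_T]/(8K)$. Comparing this with the lower bound on the weight gives $\mathbb E[M_T]\le64K\ln(2K)/\gamma^2$. ∎
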